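# Single-Commodity Traffic Equilibrium in Time Almost Linear in Network Size Plus Total Interaction Strength

Claude

*Autonomous unpublished manuscript*

*We consider traffic equilibrium for a single commodity on a network with $m$ links. The travel costs are separable polynomials plus strongly monotone, Lipschitz continuous interactions within groups of links. The interactions may be nonlinear and asymmetric. If the $j$-th has evaluation time $t_j$ and condition number $\sigma_j$, put $N=m+\sum t_j\sigma_j$. For polynomially bounded data and every fixed $\alpha>0$, we give a randomized algorithm that finds the equilibrium to inverse polynomial accuracy in $O(N^{1+\alpha})$ real operations. Thus the size of the network is not multiplied by the condition number, as it is in projection methods. As an application, we obtain almost-linear time for elastic demands and spatial prices governed by a nonsymmetric, row and column diagonally dominant substitution matrix, however large its asymmetry.*

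## THE MODEL

Consider a connected network with $m$ links and node-link incidence matrix $B$, so that $Bf$ lists the net inflows at the nodes. It carries one commodity, for instance the traffic leaving one origin or bound for one destination. The feasible load patterns form the set

$$\mathcal K=\{f:\ Bf=b,\ \ f_a\ge0\text{ on one-way links}\},$$

which we assume nonempty. Two-way links may carry flow of either sign. Following SMITH [19] and DAFERMOS [8], a pattern $f^*\in\mathcal K$ is an equilibrium if

$$c(f^*)\cdot(f-f^*)\ge0\qquad\text{for all }f\in\mathcal K. \tag{1}$$

We take costs of the form

$$c_a(f)=s_a(f_a)+\sum_{j:\,a\in A_j}I_{j,a}(f_{A_j}). \tag{2}$$

Each $s_a$ is a polynomial of bounded degree with positive linear coefficient and nonnegative higher coefficients. It is affine on two-way links. The groups $A_j$ may overlap, and may be junctions, corridors or the whole network. For a given positive diagonal matrix $G_j$, the interaction $I_j$ satisfies

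$$(I_j(z)-I_j(z'))\cdot(z-z')\ge|z-z'|_{G_j}^2,\qquad |I_j(z)-I_j(z')|_{G_j^{-1}}\le\sigma_j|z-z'|_{G_j} \tag{3}$$

on all of $R^{A_j}$. One evaluation of $I_j$ takes $t_j\ge|A_j|$ operations. We set

$$N=m+\sum_jt_j\sigma_j .$$

The algorithm of [8] solves (1) through a sequence of standard, that is separable, problems. Up to logarithms it needs $\sigma^2$ of them, where $\sigma=\max\sigma_j$. Extrapolation reduces this to $\sigma$ [16]. Separable single-commodity problems can now be solved in almost-linear time [5], and those with constant unit costs in near-linear time [14]. The resulting bound for (1) is about $\sigma m$: the worst junction dictates how often the entire network is solved.

Sliding methods [13] separate the numbers of evaluations of different terms, but still project on $\mathcal K$ in every inner step. Interior point methods for affine costs [11] solve about $\sqrt m$ nonsymmetric linear systems. Cutting plane methods solve about as many standard problems as there are interacting links. For $\sqrt m$ small junctions, each of condition number $\sqrt m$, none of these bounds is below $m^{3/2}$, whereas $N=O(m)$.

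Call a quantity *polynomial* if its magnitude is $N^{O(1)}$. We assume this of $b$, the coefficients of $s_a$, the reciprocals of their linear coefficients, $I_j(0)$, $G_j$ and $G_j^{-1}$. We count operations on real numbers, including the evaluation and inversion of explicit increasing functions of one variable.

**THEOREM 1.** *Under these assumptions, for any fixed $\alpha,q>0$, a randomized algorithm finds with high probability a vector within distance $N^{-q}$ of the equilibrium in $O(N^{1+\alpha})$ operations. It evaluates $I_j$ only $O(\sigma_jN^\alpha)$ times.*

In high dimension, deterministic first-order methods need order $\sigma_j$ evaluations even for one interaction without a network [21].

Our second result concerns elastic demands. Let the nodes be $0,\dots,n$, with prices $\pi$ and $\pi_0=0$. We seek $f$, nonnegative on one-way links, such that

$$(Bf)_i=(b-M\pi)_i\quad(i\ge1),\qquad c_a(f)\ge(B^T\pi)_a, \tag{4}$$

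with equality on two-way links and on links with positive flow. If node 0 is the origin, $\pi_i$ is the cost of reaching $i$. If node 0 has no links, (4) is a spatial price equilibrium.

**THEOREM 2.** *Let the costs be as in Theorem 1. Let $M$ have nonpositive off-diagonal entries and nonnegative row and column sums, and let $M$ and $(M+M^T)^{-1}$ be polynomial. Add the number of nonzero entries of $M$ to $N$. Then (4) can be solved to distance $N^{-q}$, with high probability, in $O(N^{1+\alpha})$ operations.*

No measure of the asymmetry of $M$ enters this bound. Problem (4) couples two problems for which almost-linear algorithms were known separately, convex-cost flow [5] and directed Laplacian systems [7, 12]. For affine separable costs, the best earlier bound we know for the coupled problem has exponent $3/2$, and comes from combining [11] with [7].

We do not treat several commodities. Already two-commodity flow is as hard as general linear programming [9]. Nor do we claim that the algorithm is practical, since its constants are very large.

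As in [8], we replace the interactions by constant tolls and adjust the tolls gradually. Each adjustment is a weaker problem of the same kind, solved recursively. To keep it small, we add links that exert friction on the node potentials, and we leave out every link whose state hardly changes. The work done against friction pays for the links that must be brought in.

We borrow the error measure from [3, 10], the use of inexact proximal steps from [15], and the extrapolated flow $2f_{k+1}-f_k$ from [4]. The innermost descent is the method of [2]. The proof of Theorem 2 adapts the tree coarsening of [6, 20] to the skew part of $M$, and its outer iteration is related to the partial symmetrization of [12].

## APPROXIMATE EQUILIBRIA

Throughout, $N$ is large and $C$ denotes a constant. We use two published tools, for polynomial capacities with polynomial reciprocals. Both hold with some $\gamma=N^{o(1)}$, which we enlarge to exceed all powers of $\log N$ that occur.

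**(T1)** [17, 18]. Given a connected graph with $m'$ links and capacities $u_e$, one can build in time $\gamma m'$ a rooted tree with the following properties. It has size $O(m')$ and depth at most $\gamma$, and its leaves are the nodes of the graph. Let $u_t$ be the capacity of the cut defined by the tree link $t$. Any tree flow between leaves with $|\varphi_t|\le su_t$ can be replaced by a graph flow with the same divergence and $|r_e|\le\gamma su_e$. Moreover, any divergence can be routed within twice the least possible congestion. Each routing takes time $\gamma m'$. These algorithms succeed with high probability.

**(T2)** [2]. A deterministic structure maintains a capacitated graph, a node vector $g$ of sum zero, and readable node potentials. It permits insertion of nodes, insertion and deletion of links, and transfers between two entries of $g$. It holds a node set $Y$, together with $g(Y)$ and $u(\partial Y)$, whose ratio $g(Y)/u(\partial Y)\le0$ is within a factor $\gamma$ of the minimum. For a fixed $\vartheta>0$, it can raise the potentials on $Y$ by $\vartheta/u(\partial Y)$. It then reports every link whose potential difference has changed by $\vartheta/u_e$ since its insertion or last report. The amortized time per operation, reports included, is $\gamma$.

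Fix

$$\kappa=N^{\alpha/3},\quad \rho=\frac1{2\kappa},\quad K=\log^2N,\quad\eta=\frac1K,\quad\delta=\frac1{40K^2\gamma},\quad\theta=\frac\delta{C_0},$$

where $C_0$ is a sufficiently large constant.

A convex function $\Phi\in C^2(R)$ is *$\varepsilon$-regular* if its *width* $\lambda(f)=(\varepsilon/\Phi''(f))^{1/2}$ is 1-Lipschitz, and $\Phi''$ and $1/\Phi''$ are uniformly polynomial. Differentiation shows that its conjugate $\psi$ is then $\varepsilon$-regular, with width $\ell=\varepsilon/\lambda$ at the corresponding point. Write

$$D(f,p)=\Phi(f)+\psi(p)-fp\ge0 .$$

A *friction link* of weight $\omega$ has $\Phi(f)=\varepsilon\chi(f/\omega)$, where

$$\chi(0)=1,\qquad\chi'(0)=0,\qquad\chi''(t)=\cosh\min(|t|,L),$$

and $L=O(\log N)$ will be chosen later. This function is $\varepsilon$-regular. The *capacity* $u(f)$ of a link is $\max(\lambda(f),\eta\omega)$ for a friction link and $\lambda(f)$ for any other.

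**LEMMA 1.** *On a friction link,*

$$\omega|y|\le D(0,y)+\varepsilon,\quad fy\ge D(0,y)-D(f,y),\quad \Phi(f)\le\varepsilon+2D(f,y)+2D(0,y). \tag{5}$$

*On any $\varepsilon$-regular link, if $|r|\le u(f)/2$ and $f'\in\{f,f+r\}$, then for all $p,y$,*

$$D(f+r,p)\le2D(f,p)+2\varepsilon+2\eta^2[D(f',y)+D(0,y)]. \tag{6}$$

*The last term is needed only on friction links.*

*Proof.* The first two inequalities follow from $\chi(1)\le2$ and $\chi\ge1$. For the third, combine $fy\le2\Phi(f/2)+2\psi(y)$ with $\chi(t/2)-1\le(\chi(t)-1)/4$.

Since $D(f-r,p)\ge0$, the quantity $D(f+r,p)-2D(f,p)$ is at most the second difference $\Phi(f+r)+\Phi(f-r)-2\Phi(f)$. This is at most $\varepsilon$ if $|r|\le\lambda/2$. On a friction link with $|r|\le\eta\omega/2$ it is at most $\eta^2\Phi(f')$, because $\chi''\le\chi$ and $\log\chi''$ is 1-Lipschitz. Now apply (5). ∎

The next construction allows a link to be ignored while its price stays near $\Phi'(f)$. Fix $f$, with widths $\lambda,\ell$, and put $\beta(p)=D(f,p)$. For $0<a<1$, let $\Upsilon$ be an even function that equals $a$ on $[0,2]$, equals 1 on $[3,\infty)$, and increases in between with bounded first and second derivatives. Define $\hat\beta$ by

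$$\hat\beta(\Phi'(f))=0,\qquad\hat\beta'(p)=\beta'(p)\,\Upsilon\!\left(\frac{p-\Phi'(f)}{\theta\ell}\right).$$

The *flattened model* of the link is the function with conjugate $2\hat\beta$. The *exact model* uses $\hat\beta=\beta$. Let $\hat D$ be the function $D$ of the model, so that $\hat D(0,p)=2\hat\beta(p)$, and put $\zeta=\beta-\hat\beta$.

**LEMMA 2.** *Both models are $\varepsilon'$-regular for inverse polynomial $\varepsilon'\le a^3\theta^2\varepsilon/C$. We have $0\le\zeta\le\min(\beta,C\theta^2\varepsilon)$ and $|\zeta'|\le C\theta\lambda$. In the flattened model, $\hat D(0,p)\le a\varepsilon$ for $|p-\Phi'(f)|\le2\theta\ell$. For all $d,p,p'$,*

$$D(f+d/2,p)\le\tfrac12\hat D(d,p)+\zeta(p), \tag{7}$$

$$\psi(p')-\psi(p)-(f+d)(p'-p)=\big[\hat D(d,\cdot)-\hat\beta+\zeta\big]_p^{p'} . \tag{8}$$

*Proof.* For $|p-\Phi'(f)|\le3\theta\ell$ we have $\beta''\asymp\lambda^2/\varepsilon$ and $|\beta'|\le C\theta\lambda$. There $\hat\beta''\ge a\beta''$, and $\hat\beta''$ has Lipschitz constant $C\lambda^2/(\varepsilon\theta\ell)$. Elsewhere $\hat\beta'=\beta'$. This gives the first assertions. Inequality (7) follows from $\hat\beta^*\ge\beta^*$ and $\beta^*(s)=\Phi(f+s)-\Phi(f)$. Equation (8) is an identity. ∎

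We now describe the problems solved by the recursion. A *subproblem* consists of:

- a network with $\varepsilon$-regular functions $\Phi_e$, some links being friction links, and a demand $b$;
- a set $Q$ of links whose functions are quadratic;
- disjoint groups of links in $Q$, called *ports*, with a monotone map $J_j$ on each group.

The map $J_j$ has a *level* $l_j\ge1$: its Lipschitz constant in the sense of (3), with $G_j=\mathrm{diag}(\Phi_e'')$, is at most $\kappa^{l_j}/10$. The *depth* is $\max l_j$, or zero if there are no ports. Put $S=\sum t_j\kappa^{l_j}$. The numbers $\varepsilon^{\pm1}$, $b$, $\Phi_e(0)$, $\Phi_e'(0)$ and $J(0)$ are polynomial.

A *trial point* consists of a flow $f$ with $Bf=b$, potentials $x$, and tolls $h$ on the ports. Its prices are $p=B^Tx-h$. From now on $D$, $\Phi$ and $\psi$ are summed over links when their arguments are vectors. The *gap* of the trial point is

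$$\mathcal G=D(f,p)+e(f,h),\qquad e(f,h)=\sup_z\,(h-J(z))\cdot(z-f)\ge0 .$$

The function $f\cdot h+e(f,h)$ is a supremum of affine functions, hence convex. Evaluating it at a midpoint gives

$$(f-f')\cdot(h-h')\ge-2e(f,h)-2e(f',h'). \tag{9}$$

For two trial points it follows that

$$D(f,p')+D(f',p)=D(f,p)+D(f',p')-(f-f')\cdot(h-h')\le2(\mathcal G+\mathcal G'). \tag{10}$$

All subproblems move one common vector of potentials, and each measures $x$ from its own starting position. Some links of a subproblem may be *dormant*. They carry no flow and are unknown to it until its caller *wakes* them, which may happen after any move. Each link has an allowance $\xi_e\ge\varepsilon$, and the following conditions hold.

1. While $e$ is dormant, $D_e(0,p_e)\le\xi_e$. A dormant friction link has $p_e=0$.
2. The links of $Q$ are awake from the start.
3. The awake links other than ports form a connected graph, which contains the ends of the ports and the support of $b$.

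In the analysis, all sums run over the links that are awake when the call ends. Put

$$\Xi=\sum_e\xi_e+\varepsilon S,\qquad E(x)=\sum_{e\notin Q}D_e(0,(B^Tx)_e).$$

The *travel* of a call is the sum, over all its moves, of $\sum\omega_e|\Delta p_e|$ over its friction links.

**THEOREM 3.** *For each fixed depth $l$ there is $\Gamma_l=\gamma^{O(1)}$, independent of $\varepsilon$ and the $\xi_e$, with the following property. On every subproblem of depth $l$ arising below, the algorithm returns a trial point with*

$$\mathcal G\le(E_0+E_1)/100+\Gamma_l\Xi, \tag{11}$$

*where $E_0$ and $E_1$ are the initial and final values of $E$. With $H=E_0+E_1+\Xi$, the travel is at most $\Gamma_lH$ and the time is at most $\kappa N^{o(1)}H/\varepsilon$.*

The time bound has only one factor $\kappa$, whatever the depth.

## THE ALGORITHM

For $0<\nu\le1$, let $P_\nu$ be the subproblem with demand $\nu b$, maps $J(\cdot/\nu)$, and functions $\nu\Phi_e(\cdot/\nu)$ on $Q$. The other links are unchanged. The algorithm runs through phases $\nu=\nu_0,2\nu_0,\dots,1$, where $\nu_0$ is a small inverse polynomial. The purpose of this continuation is to keep the links of $Q$ out of $E$.

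Depth zero is treated in Appendix I. Suppose $l\ge1$, let $l_0$ be the depth of the outermost subproblem, and put

$$\Gamma'=\Gamma_{l-1},\qquad a=\frac{\theta^2}{\gamma^3\Gamma'^2},\qquad\varepsilon'=\frac{a^3\theta^2(\eta\delta)^{l_0}}{\gamma}\,\varepsilon .$$

We maintain $(f_k,x_k,h_k)$, initially zero, with prices $p_k$. The flow $f_k$ need not meet the demand. Each phase has $\lceil2/\rho\rceil$ steps, except the last, which has $\lceil K/\rho\rceil$. When $\nu$ doubles, we double $f_k$ on $Q$. Within a phase, all notation refers to $P_\nu$.

*Step $k$* builds and solves a *child* subproblem of depth $l-1$ with parameter $\varepsilon'$.

**(a) Friction.** Apply (T1) to the awake links other than ports, with capacities $u_e(f_k)$. Let $\varphi^\circ$ be the tree flow that, together with $f_k$, meets the demand. A tree link is *overloaded* if $|\varphi_t^\circ|>2K\delta u_t$. Such a link gets weight $\omega_t=\delta u_t$ and base flow zero. Any other gets weight $8K\delta u_t$ and base flow $\varphi^\circ_t$.

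If our caller wakes a friction link $e$ during this step, we add a parallel *twin* of weight $\delta u_e(0)$ and base flow zero. The tree links and twins are the friction links of the child.

**(b) Models.** An awake link other than a port is *calm* if $|p_k-\Phi'(f_k)|\le\theta\ell$ on it. It enters the child with its flattened model at $f_k$. All other awake links, and those woken by our caller during the step, are *hot* and enter with their exact models.

The flows of the child are deviations from $f_k$ and from the base flows. Its demand is therefore the divergence of the discarded part of $\varphi^\circ$. Its set $Q$ consists of our ports, with maps

$$J'(d)=\rho\,(J(f_k+d)-h_k).$$

The exact model halves the curvature, so each level drops by one. A map whose level drops to zero is frozen at $J_j'(0)$ and absorbed into the link functions. Its links belong to the child's $Q$ but are no longer ports.

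**(c) Waking.** Hot links, twins and overloaded links are awake in the child as soon as they are present. A calm link is woken when $|p-\Phi'(f_k)|$ is observed to exceed $\frac32\theta\ell$. Appendix I ensures that this happens before it reaches $2\theta\ell$. Whenever a link wakes, so do the tree paths from its ends to the root. Links woken by our caller get allowance $2\xi_e$, and all others get $a\varepsilon$. Appendix I holds dormant tree links at fixed potential difference, so conditions 1–3 hold for the child.

**(d) Update.** The child returns deviations $d$ on our links, deviations $\varphi'$ on its friction links, and tolls $h'$. Its moves determine $x_{k+1}$. On frozen groups set $h'=J'(d)$. Put

$$f_{k+1}=f_k+d/2,\qquad h_{k+1}=h_k+h',\qquad v_k=f_k+d,\qquad\tilde h_k=h_k+h'/\rho .$$

Let $\varphi$ be $\varphi'$ plus the base flow. Convert it to a flow $r_k$ on our links, using (T1) for the tree and moving the flow of each twin to its original. Then $v_k+r_k$ meets the demand, and $r_k$ vanishes on ports.

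*Output.* Number the steps of the last phase $0,\dots,T-1$. Return $x_T$ and

$$(\bar f,\bar h)=(1-\rho)^T(f_0,J(f_0))+\sum_{k<T}\rho(1-\rho)^{T-1-k}(v_k+r_k,\tilde h_k). \tag{12}$$

Since $(1-\rho)^T\le e^{-K}$, both $B\bar f-b$ and $\bar h-h_T$ will be smaller than every inverse polynomial. We remove the first error along a spanning tree that avoids the ports.

## SPEED OF CONVERGENCE

We prove Theorem 3 by induction on the depth. Fix any trial point $(f^\star,x^\star,h^\star)$ of $P_1$, with prices $p^\star$, gap $\mathcal G^\star$ and $E^\star=E(x^\star)$.

**LEMMA 3.** *The point $(\nu f^\star,x^\star,h^\star)$ has gap at most $E^\star+\mathcal G^\star$ in $P_\nu$. When $\nu$ doubles, $V=D(\nu f^\star,p)$ becomes at most $2V+2E^\star+\mathcal G^\star$.*

*Proof.* The terms on $Q$, and the term $e$, are proportional to $\nu$. Outside $Q$, the first claim follows from convexity. The second follows because $D(2\nu f^\star,p)+D(0,p)-2D(\nu f^\star,p)$ does not depend on $p$ and may be evaluated at $p^\star$. ∎

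Let $E_0',E_1',\Xi',\mathcal G'$ refer to the child of step $k$, and put $H_k=E_0'+E_1'+\Xi'$. By induction, $\mathcal G'$ and the travel of the child are at most $\Gamma'H_k$. Let $\xi^{(k)}$ be the total allowance of the links woken by our caller in this step.

If a displacement changes the potential differences on the child's friction links by $y$, the triangle inequality along tree paths gives

$$\sum u_e|\Delta p_e|\le\delta^{-1}\sum\omega_t|y_t|. \tag{13}$$

The left sum includes all calm links and all our awake friction links.

Call a step *ordinary* if $K_*=\max|\varphi'_t|/\omega_t\le K$. Then $|\varphi_t|\le10K^2\delta u_t$, so $|2r_k|\le u(f_k)/2$ and (6) applies. In any other step, (5) gives

$$\varepsilon'K_*^2\cosh L\le C\Gamma'H_k .$$

The second differences of $\Phi$ with increment $2r_k$, and $\varepsilon$ times the number of tree links, are at most $K_*^2$ times a polynomial that does not depend on $L$. We choose the child's $L$ so large that both are at most $H_k/N$ in every step that is not ordinary.

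**LEMMA 4.** $\ \Xi'\le CH_k/(\gamma\Gamma')+C(\rho\Xi+\xi^{(k)})$.

*Proof.* We count the links that wake in the child. There are at most $S/\kappa$ ports, and at most $\xi^{(k)}/\varepsilon$ links woken by our caller. Every other hot link contributes at least $\theta^2\varepsilon/C$ to $E_0'$. A calm link wakes only after $\lambda|\Delta p|\ge\theta\varepsilon/2$. By (13), at most $2\Gamma'H_k/(\delta\theta\varepsilon)$ do so.

It remains to count overloaded links in an ordinary step. The flow on such a link $t$ ends more than $K\delta u_t$ away from $\varphi_t^\circ$. Apply conservation of flow to the nodes below $t$. Either a port or a link woken by our caller has an end there, or some link crossing the cut has $|d_e|\ge\delta\lambda_e$. In the last case, (7) and regularity give

$$\hat D_e(d_e,p_{k+1})+\hat D_e(0,p_{k+1})\ge\delta^2\varepsilon/C-C\theta^2\varepsilon\ge\delta^2\varepsilon/2C .$$

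There are thus at most $C\Gamma'H_k/(\delta^2\varepsilon)$ such links $e$.

Including tree paths and twins, the child has at most

$$C\gamma^2\left[S/\kappa+\xi^{(k)}/\varepsilon+\Gamma'H_k/(\theta^2\varepsilon)\right]$$

awake links. Multiply by $a\varepsilon$ and add $2\xi^{(k)}+\varepsilon'S/\kappa$. ∎

We come to the main estimate, which shows that a step gains at least a fixed fraction of $H_k$. Let $g_k=D(f_k,p_k)$, and let $g_k^\circ\le\Xi$ be the part of $g_k$ due to links still dormant. Put

$$\Theta_k=\psi(p_k)-b\cdot x_k,\qquad\Lambda_k=\Theta_k+3g_k-4g_k^\circ,\qquad F_k=D(f_k,p^\star),$$

$$\Pi_k=2\Phi(f_{k+1})-\tfrac32\Phi(f_k)+\tfrac12\Phi(f_k+2r_k).$$

**LEMMA 5.**

$$\begin{aligned}\Lambda_{k+1}&-(1-\rho)\Lambda_k+\rho\,[\Pi_k+v_k\cdot\tilde h_k+2e(v_k,\tilde h_k)]\\&\le-H_k/5+C\Gamma'(\rho\Xi+\xi^{(k)})+\rho\eta^2(F_k+E^\star).\end{aligned} \tag{14}$$

*Proof.* Let $y$ be the change of potential difference on the child's friction links, and put

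$$X=\psi(p_{k+1})-\psi(p_k)-v_k\cdot(p_{k+1}-p_k).$$

The demand is met by $v_k$ together with $\varphi$. It is also met by $v_k+r_k=2f_{k+1}-\frac32f_k+\frac12(f_k+2r_k)$. Use the first flow to express $b\cdot(x_{k+1}-x_k)$ and the second to express $b\cdot x_k$. This gives

$$\begin{aligned}\Theta_{k+1}&-(1-\rho)\Theta_k+\rho(\Pi_k+v_k\cdot\tilde h_k)\\&=X-\varphi\cdot y+\rho\left[2D(f_{k+1},p_k)-\tfrac32g_k+\tfrac12D(f_k+2r_k,p_k)\right].\end{aligned} \tag{15}$$

We use the following notation.

- $\sum'$ runs over those of our links that are awake in the child.
- $g^{\rm hot}$ is the part of $g_k$ on hot links.
- $R$ is the part of $E_1'$ on the child's friction links.
- $P$ is the sum of $\hat D(0,p_{k+1})$ over our ports.
- $\Delta^\circ$ is the change of $D(0,p)$ on our links that remain dormant throughout the step.

On a calm link that wakes, $\zeta$ changes by at most $C\theta\lambda|\Delta p|$. On one that does not wake, $d=0$ and the same bound holds for $\beta$. By (13), (5) and the choice of $C_0$, these errors total at most $(R+\Xi')/16$. Moreover,

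$$\textstyle\sum'\hat\beta(p_k)\le g^{\rm hot}+\Xi',\qquad\sum'\hat\beta(p_{k+1})=\frac12(E_1'-R+P).$$

Hence (8) and (7) give, respectively,

$$X\le g^{\rm hot}-\tfrac12(E_1'-R+P)+\textstyle\sum'[\hat D(d,p_{k+1})-\hat D(d,p_k)]+R/16+2\Xi'+\Delta^\circ,$$

$$g_{k+1}-g_k\le-g^{\rm hot}+\tfrac12\textstyle\sum'\hat D(d,p_{k+1})+R/16+\Xi'+\Delta^\circ .$$

Also $g^\circ_{k+1}-g_k^\circ\ge\Delta^\circ-\xi^{(k)}$. Since base flows are at most $\omega_t/4$ in magnitude, (5) gives

$$-\varphi\cdot y\le-\tfrac34R+\textstyle\sum_tD_t(\varphi'_t,y_t)+\Xi'.$$

By (6) and (7), the bracket in (15) is at most

$$\textstyle\sum'\hat D(d,p_k)+\frac32g_k+\Xi+\eta^2(F_k+E^\star)+H_k/N,$$

where the last term covers steps that are not ordinary. Finally, $g_k\le g^{\rm hot}+\Xi$, and $\rho\,e(v_k,\tilde h_k)$ is the term $e$ in the gap of the child.

Let $\mathcal G''$ be the gap of the child after the frozen tolls are corrected in (d). On adding the estimates, the terms in $R$ and $\Delta^\circ$ cancel. The left side of (14) is at most

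$$-\tfrac32g^{\rm hot}-\tfrac12(E_1'+P)+\tfrac52\mathcal G''+C(\Xi'+\rho\Xi+\xi^{(k)})+\rho\eta^2(F_k+E^\star)+H_k/N. \tag{16}$$

A frozen map has Lipschitz constant at most $1/10$, and its links are quadratic. With $G$ their curvature matrix in the child,

$$\mathcal G''\le2\mathcal G'+|d|_G^2/100\le2\mathcal G'+\tfrac4{100}(\mathcal G''+P).$$

Thus $\mathcal G''\le3\mathcal G'+P/20$. Insert (11) for the child, and use $E_0'\le2g^{\rm hot}+\Xi'$. The first three terms of (16) are then at most $-\frac13(E_0'+E_1')+C\Gamma'\Xi'$. Lemma 4 yields (14). ∎

*Proof of Theorem 3 for $l\ge1$.* Express each $\Phi$ in $\Pi_k$ through $D(\cdot,p^\star)$. Since $v_k+r_k$ and $\nu f^\star$ meet the same demand, (9) and Lemma 3 give

$$\Pi_k+v_k\cdot\tilde h_k+2e(v_k,\tilde h_k)\ge\Phi(\nu f^\star)+\nu f^\star\cdot\tilde h_k+2F_{k+1}-\tfrac32F_k-2(E^\star+\mathcal G^\star).$$

Define

$$U_k=D(\nu f^\star,p_k)+3g_k-4g_k^\circ+2\rho F_k\ge-4\Xi,\qquad Z=E_0+E^\star+\mathcal G^\star+\Gamma'\Xi .$$

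We have $D(\nu f^\star,p_k)=\Phi(\nu f^\star)+\Theta_k+\nu f^\star\cdot h_k$ and $h_{k+1}=(1-\rho)h_k+\rho\tilde h_k$. Therefore (14) implies

$$U_{k+1}\le(1-\rho)U_k-H_k/5-\rho F_k/4+C\rho Z+C\Gamma'\xi^{(k)}. \tag{17}$$

Initially $U\le CZ$, provided $\nu_0$ is small in terms of a polynomial bound for the starred point. A doubling of $\nu$ replaces $U$ by at most $2U+CZ$, whereas a phase contracts it by $e^{-2}$, apart from the additive terms. Since $\sum_k\xi^{(k)}\le\Xi$, we obtain

$$U_k\le CZ,\qquad\sum_k(H_k+\rho F_k)\le CKZ, \tag{18}$$

the sum running over all phases.

We first use (18) to justify the polynomial bounds. Take a spanning tree flow for $f^\star$, with $x^\star=0$ and $h^\star=J(f^\star)$, and stop the analysis at the current step. Then $U_k$ and $H_k$ are polynomial. By the curvature bounds so are $p_k$, $f_k$ and $r_k$, and by condition 3 so are $h_k$ and the differences of $x_k$. Thus every child has polynomial data. In the last phase, where $\nu=1$, these bounds do not depend on $\nu_0$ or on the child's $L$. We may therefore choose $\nu_0$ so that (18) also holds with *the output itself* as the starred point. We use that point from now on.

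Multiply (14) by $(1-\rho)^{T-1-k}$ and sum over the last phase. Expand $v_k+r_k$ in (12) as in the proof of Lemma 5. All weights are nonnegative, because $2(1-\rho)\ge3/2$ and $1-\rho\ge3\rho/2$. The gap of the output is

$$\mathcal G=\Phi(\bar f)+\Theta_T+\bar f\cdot\bar h+e(\bar f,\bar h),$$

up to an error smaller than every inverse polynomial. Convexity and (18) now give

$$\mathcal G\le C\Gamma'\Xi+C\eta^2K\,(E_0+E_1+\mathcal G+\Gamma'\Xi).$$

As $\eta^2K\to0$, this proves (11). It follows that $\sum H_k\le CK\Gamma'H$.

By (13), the travel is at most $\Gamma'\sum H_k/(\eta\delta)$. This determines $\Gamma_l$ without reference to $\varepsilon$ or the allowances. Our own work is $N^{o(1)}\Xi/\varepsilon$ in each of $O(\kappa K)$ steps. The children take total time $\kappa N^{o(1)}\sum H_k/\varepsilon'$. Since $\varepsilon/\varepsilon'=N^{o(1)}$, the time bound follows. ∎

*Proof of Theorem 1.* Subdivide each link $a$ into one link carrying $s_a$ and one port for each group containing $a$. The ports of group $j$ get $\Phi(z)=\frac12|z|^2_{G_j}$ and $J_j=I_j-G_j$. This map is monotone, with Lipschitz constant at most $\sigma_j$. Choose the least $l_j$ with $\kappa^{l_j}\ge10\sigma_j$. The depth is then at most $3/\alpha+2$, and $S\le10\kappa N$.

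Parallel to every link, add an auxiliary link with a large polynomial multiple of $f^2$ as its function. On two-way links let $\Phi=\int_0^fs_a$. On one-way links let

$$\Phi^\mu(f)=\int_0^fs_a-\mu\log f\qquad(f_-\le f\le f_+),$$

continued quadratically outside this interval. Since $|\Phi'''|\le C\Phi''/f$ on the interval, this function is $\varepsilon$-regular with $\varepsilon=\mu/C^2$. The parameter $\mu$ will be halved repeatedly, from a large polynomial to a small inverse polynomial.

The equilibrium $f^*$ is polynomial by strong monotonicity. It admits polynomial potentials, namely shortest distances in its residual network. If $1/f_-$ and $f_+$ are large polynomials, it defines a trial point with gap $O(\mu N\log N)$ for every $\mu$ used.

By (10), the flows of any trial point of polynomial gap are bounded by a polynomial independent of $f_\pm$. So are its prices outside the ports, because of the auxiliary links. We choose $f_\pm$ so that these flows lie below $f_+$ and these prices correspond to flows in $[f_-,f_+]$. Halving $\mu$ then increases the gap of such a point by $O(\mu N\log N)$.

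Start by routing $b$ on auxiliary links, with $x=0$ and $h=J(0)$. After each halving, take the current flow as origin and apply Theorem 3, with $\xi_e=\varepsilon$ and no dormant or friction links. Let $\mathcal G_0$ and $\mathcal G_1$ be the gaps before and after the call. Then $E_0\le\mathcal G_0$, and (10) gives $E_1\le2(\mathcal G_0+\mathcal G_1)$. By (11),

$$\mathcal G_1\le\mathcal G_0/30+\mu\kappa N^{1+o(1)}.$$

Hence the gap stays at most $\mu\kappa N^{1+o(1)}$, and each of the $O(\log N)$ calls takes time $\kappa^2N^{1+o(1)}$. At the end, (10) and strong convexity give $|f-f^*|\le N^{-q}$.

The map $J_j$ is evaluated once in each call where it is present, and twice in each step that freezes it. There are $\kappa^{l_j}\log^{O(1)}N$ such calls and steps. ∎

## EXAMPLE: ELASTIC DEMANDS AND SPATIAL PRICES

We now prove Theorem 2. By strong monotonicity, sufficiently small inverse polynomial changes in $M$ are harmless. We may therefore assume that all nonzero weights below have polynomial reciprocals.

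Give the arc $i\to j$ weight $w_{ij}=-M_{ij}$. Give $i\to0$ the $i$-th row sum and $0\to i$ the $i$-th column sum. The resulting digraph is Eulerian, and $M=U+W$, where

$$x^TUx=\tfrac12\sum w_{ij}(x_i-x_j)^2,\qquad y^TWx=\tfrac12\sum w_{ij}(x_iy_j-x_jy_i). \tag{19}$$

**LEMMA 6.** *Given a connected Eulerian digraph with $m'$ arcs, one can construct in time $\gamma m'$, with high probability, another on a subset of its nodes, with at most $\gamma m'/\kappa$ arcs, such that*

$$U'\preceq\gamma\kappa U,\qquad|y^T(W-W')x|\le\gamma\kappa|x|_U|y|_U .$$

The proof is in Appendix II. Apply the lemma until no arcs remain. This yields a bounded number $n_0$ of graphs, with forms $U_i,W_i$ and at most $N(\gamma/\kappa)^i$ arcs, for $i=0,\dots,n_0-1$.

Write $U_i=C_i^TC_i$, with $C_i$ a weighted incidence matrix. Let $Z_i$ be the symmetric linear operator of [20] that approximates $U_i^+$ to high inverse polynomial accuracy. Put

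$$X_i=[n_0(\gamma\kappa)^i]^{-1/2}C_i,\qquad R_i=n_0(\gamma\kappa)^i\,C_iZ_i(W_i-W_{i+1})Z_iC_i^T .$$

Then $\sum X_i^TX_i\preceq U$, and $\sum X_i^TR_iX_i$ equals $W$ up to a harmless error. Each $R_i$ is skew, has norm at most $\varsigma_i=2n_0(\gamma\kappa)^{i+1}$, and can be applied in time almost linear in its dimension.

We form a fixed-demand network as follows. Represent $U\pi$ by two-way links with linear costs. For each $i$, add two-way links whose scaled flows $y_i$ contribute the inflow $X_i^Ty_i$. Add equally many loops, with flows $z_i$. Given a previous iterate $(y',z')$, assign to these two sets of links the costs

$$z_i+(y_i-y_i')/\varsigma_i^2,\qquad R_iz_i-y_i+z_i-z_i'. \tag{20}$$

Let $(y,z)$ come from the equilibrium of this network. A fixed point has $z_i=X_i\pi$ and $y_i=R_iz_i$, so it solves (4).

Assign half of each diagonal term in (20) to the separable costs. The remainder has condition number $O(\varsigma_i)$ relative to $\frac12\mathrm{diag}(\varsigma_i^{-2},1)$. Theorem 1 therefore applies, with size parameter $\kappa N^{1+o(1)}$.

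It remains to count iterations. Use the norm $\|(y,z)\|^2=\sum(|y_i|^2/\varsigma_i^2+|z_i|^2)$. Let $s=(y'-y,z'-z)$, and let hats denote deviations from the fixed point, with $\hat e=(\hat y,\hat z)$. The equations for the links (20) read

$$\hat z_i=X_i\hat\pi+(y_i'-y_i)/\varsigma_i^2,\qquad\hat y_i=R_i\hat z_i-(z_i'-z_i).$$

Conservation of flow and the skewness of $R_i$ give

$$|\hat\pi|_U^2+\hat c\cdot\hat f=-\sum\hat y_i\cdot X_i\hat\pi=\langle s,\hat e\rangle. \tag{21}$$

It follows that $\|\hat e\|\le C(\|s\|\|\hat e\|)^{1/2}+C\|s\|$, so $\|\hat e\|\le C\|s\|$. Equation (21) also gives $\|\hat e+s\|^2\ge\|\hat e\|^2+\|s\|^2$. Each iteration thus contracts the error by a constant factor.

After $O(\log N)$ iterations, each solved to sufficient inverse polynomial accuracy, (21) bounds the errors in $f$ and $\pi$. The prices are read from the links representing $U$. Using Theorem 1 with a smaller $\alpha$ completes the proof of Theorem 2. ∎

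## APPENDIX I

We prove Theorem 3 at depth zero, and show how dormant links are controlled. One instance of (T2) serves an entire outermost call. Let $\varepsilon$ be the parameter at depth zero, and set $\vartheta=\varepsilon/\gamma^2$. The structure contains three kinds of links.

First, it contains the awake links of the current subproblem of depth zero. Each stores the flow $\tilde f_e=\psi_e'(p_e)$ from its last report and has capacity $u_e(\tilde f_e)$. The node vector is $g=B\tilde f-b$. We refresh all these links at the start of each phase.

Second, it contains the dormant tree links of all steps in progress. Their capacity is a polynomial exceeding $8\gamma|g|_1$.

Third, it contains the dormant calm links of those steps, with capacity $(\eta\delta)^{l_0}\lambda_e/l_0$. By the choice of $\varepsilon'$, such a link is reported before its price has changed by $\theta\ell/4$, as required in (c). Consider a cut that crosses no dormant tree link. Applying (13) once at each depth shows that links of the third kind contribute no more capacity to it than links of the first kind.

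In each phase, we raise the potentials on $Y$ as long as $g(Y)\le-u(\partial Y)/8\gamma$. Such a cut crosses no dormant tree link. During the move, the true flows $\psi_e'(p_e)$ differ from the stored ones by at most $Cu_e/\gamma^2$. Hence the move decreases $\psi(p)-b\cdot x$, summed over awake links, by at least $\vartheta/16\gamma$. It adds at most $\vartheta/\eta$ to the travel.

When the phase ends, every cut has imbalance at most a quarter of its awake capacity. By the max-flow min-cut theorem and (T1), we can find a flow $f$ that meets the demand and satisfies $|f_e-\tilde f_e|\le u_e/2$. By (6), for any starred trial point,

$$D(f,p)\le C\Xi+2\eta^2\,(D(f,p^\star)+E^\star). \tag{22}$$

Put $Z=E_0+E^\star+\mathcal G^\star+\Xi$. By (10), (22) and Lemma 3, $V=D(\nu f^\star,p)$ is at most $CZ$ at the end of a phase, and hence at the start of the next. It is also at most $CZ$ initially, for small $\nu_0$.

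The function being decreased differs from $V\ge0$ by a constant and by terms of total size at most $\Xi$ from dormant links. The decrease in a phase is therefore at most $CZ$. As before, a spanning tree flow as starred point shows that all quantities, including $g$, are polynomial.

Now take the output $(f,x)$ as starred point. Then (22) gives (11). The travel is $O(\gamma H\log N/\eta)$, and the number of moves is $O(\gamma^3H\log N/\varepsilon)$. The remaining work is $N^{o(1)}$ per awake link. ∎

## APPENDIX II

We prove Lemma 6, enlarging $\gamma$ by logarithmic factors where necessary. Take a low-stretch spanning tree [1] of the symmetrized graph. For an arc $e$, let $P_e$ be the tree path from its head to its tail. The *load* of a tree link is its resistance times $\sum w_e$ over the paths $P_e$ that use it. The total load is at most $\gamma m'$.

Mark the root and both ends of every tree link of load above $\kappa/3$. Then, working upward, mark a node whenever the load below it that is not yet cut off by marks exceeds $\kappa/3$. Close the marked set under lowest common ancestors. There are $1+O(\gamma m'/\kappa)$ marks. They split the tree into pieces with at most two marked nodes each. Every piece has load at most $\kappa$, or else is a single *heavy* link with both ends marked.

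The closed walks $e+P_e$, with weights $w_e$, sum to the original circulation, because a tree carries no circulation. Replace each by the polygon through the marked nodes of $P_e$. This polygon consists of a shifted copy of $e$ and chords across pieces. Cancel opposite flows on each chord. A heavy chord cancels entirely, since the net flow across its cut is zero. The shifted arcs are found by ancestor queries, and the chord flows by conservation. Finally, for connectivity, add each chord in both directions with the conductance of its tree path. Call the resulting forms $U',W'$.

Cut every $P_e$ at its marked nodes into segments, and let $v_s(x)$ be the total variation of $x$ along the segment $s$. The Cauchy–Schwarz inequality within each piece gives

$$\sum_ew_e\sum_{s\subset P_e,\ s\text{ not heavy}}v_s(x)^2\le C\kappa|x|_U^2. \tag{23}$$

This bounds both the chords and the shifted arcs, so $U'\preceq C\kappa U$.

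By (19), $y^TWx$ is the weighted sum of the signed areas of the closed walks, with node $i$ placed at $(x_i,y_i)$. A walk and its polygon differ in area by two kinds of terms.

The first is the area between a segment and its chord. It is at most $v_s(x)v_s(y)$, and it vanishes for a heavy link.

The second is the area of the quadrilateral between $e$ and its shifted copy. It equals $\pm\frac12(d-d_1)\wedge(d-d_2)$, where $d$ is the displacement along $P_e$ and $d_1,d_2$ are those along its two end segments.

Summing with (23) gives $|y^T(W-W')x|\le C\kappa|x|_U|y|_U$.

Finally, apply the Eulerian sparsification of [7]. In nearly linear time it produces an Eulerian digraph with polylogarithmically many arcs per node, whose form differs from that of $U'+W'$ by at most $\frac12|x|_{U'}|y|_{U'}$. Both estimates survive. Negligible symmetric weights may be added to keep all reciprocals polynomial. ∎
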